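# EXACT MINIMAX CLASSIFIERS FOR TRANSFER LEARNING UNDER A BOUNDED TASK DISTANCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

When a source task lies within a known, small $\chi^2$-distance of a target task, the minimax estimate of the target distribution in the Gaussian surrogate model mixes the two empirical distributions. We ask which *classifier* is minimax under the same assumption. It is a weighted majority vote, with explicit weights that do not depend on the data. This holds exactly, for every distance bound and any numbers of inputs and classes, provided the source sample is at most 24 times the target sample. The constant 24 is best possible. For two classes no restriction is needed, and for many classes a quadratic rule is asymptotically minimax at every sample ratio. We also find, without restriction, the exact distance at which the source becomes useless.

## 1 INTRODUCTION

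A central question in transfer learning is how much weight a source sample deserves. The paper *Robust Transfer Learning Based on Minimax Principle* (RTL below) assumes only that the task distance is at most $D$. In a Gaussian surrogate for multinomial sampling, and for $D$ below an explicit radius, it derives the minimax estimator of the target distribution. This estimator is a linear combination of the empirical distributions, whose coefficient depends on the data through Bessel functions.

RTL's algorithms then classify by the maximum a posteriori (MAP) rule and are judged by accuracy. Its theory does not cover this step. We therefore keep the model and the constraint, and ask: **which rule minimizes the worst-case excess classification error, and is it still a linear combination?**

To our knowledge, exact solutions with an unbiased and a biased sample were known only for a single choice between two actions (Yata, 2021). A classifier makes one choice per input, and the choices share one distance budget. With three or more classes, the adversary can also choose between hiding the best label and promoting a wrong one. Our main technical result identifies a range in which hiding is the worst case.

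The contributions are as follows.

- We find the unique minimax classifier and its risk when there are two classes or $n_S\le 24n_T$. The solution is asymptotically exact under multinomial sampling, for both of RTL's distances.
- We find the radius beyond which the source is useless. Its square scales as $|\mathcal X|\log|\mathcal Y|/n_T$. Classifying with RTL's estimator can be worse than ignoring the source by an unbounded factor.
- We solve the many-class problem asymptotically at every sample ratio, and deduce that 24 cannot be increased.

All proofs are in the appendices.

## 2 PROBLEM FORMULATION

### 2.1 NOTATIONS AND DEFINITIONS

Tasks $i=T,S$ have distributions $P^{(i)}$ on $\mathcal X\times\mathcal Y$, sample sizes $n_i$, and empirical distributions $\hat P^{(i)}$. Put
$$m=|\mathcal X|,\qquad L=|\mathcal Y|\ge2,\qquad c=1-1/L,\qquad r=n_S/n_T .$$
We use $\chi_R^2(P,P')=\sum(P-P')^2/R$ and $H^2(P,P')=\frac12\sum(\sqrt P-\sqrt{P'})^2$. The reference is a product, as in Section 4 of RTL, with balanced labels: $R(x,y)=R_X(x)/L$ for any positive distribution $R_X$. Write $a_x=\sqrt{R_X(x)/L}$.

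**Definition 2.1** (Selection error). Let $Z_1,\dots,Z_L$ be independent standard normals, and let $W=\max_{j\ge2}Z_j-Z_1$ have density $f$. Define
$$Q(z)=\mathbb P(W>z),\qquad h=f/Q,\qquad B=Q/c .$$

Thus $Q(z)$ is the probability of missing a label that leads all others by $z$ standard deviations. The function $h$ is increasing (Lemma A.1). Hence $zQ(z)$ has a unique maximizer $z_L>0$, given by $z_Lh(z_L)=1$.

### 2.2 MINIMAX FORMULATION

Set $\theta_x=P^{(T)}(x,\cdot)/a_x$ and $\eta_x=P^{(S)}(x,\cdot)/a_x$. Define $U_x,V_x$ likewise from $\hat P^{(T)},\hat P^{(S)}$. RTL's surrogate model says that, independently,
$$U_x\sim\mathcal N(\theta_x,I_L/n_T),\qquad V_x\sim\mathcal N(\eta_x,I_L/n_S).\tag{1}$$
As in RTL's proofs, the means range over Euclidean space. Section 3.3 returns to probability distributions and multinomial samples.

**Formulation (excess classification error):**
$$\mathcal R(D)=\inf_{\hat y}\ \sup_{\sum_x\|\theta_x-\eta_x\|^2\le D^2}\ \mathbb E\sum_x a_x\Big(\max_y\theta_{xy}-\theta_{x\hat y(x)}\Big).\tag{2}$$

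The constraint is $\chi^2_R(P^{(T)},P^{(S)})\le D^2$, and the loss is the target error minus the Bayes error. The infimum is over all randomized rules, and each $\hat y(x)$ may use all the data.

## 3 ANALYSES FOR FIXED ALPHABETS

### 3.1 ANALYTICAL SOLUTION

For $\rho\in[0,1]$ define
$$\alpha(\rho)=\frac{r\rho}{1+r\rho},\qquad \tau(\rho)=\frac{1+r\rho^2}{1+r\rho}.$$
Let $z(\rho)>0$ solve $zh(z)=\tau(\rho)$, and put
$$\Delta(\rho)=\frac{z(\rho)}{\sqrt{n_T(1+r\rho^2)}},\qquad \delta(\rho)=(1-\rho)\Delta(\rho),\qquad \Lambda(\rho)=\frac{\alpha(\rho)B(z(\rho))}{\delta(\rho)} .$$
The critical radius is
$$D_*=z_L\sqrt{cm/n_T}.$$
For $0<D<D_*$, let $(\rho_x)$ solve
$$a_x\Lambda(\rho_x)=\lambda\ \text{ for all }x\text{ and some }\lambda>0,\qquad c\sum_x\delta(\rho_x)^2=D^2.\tag{3}$$
By Lemma A.2 the solution exists, is unique, and can be found by bisection. Set all $\rho_x=1$ if $D=0$, and all $\rho_x=0$ if $D\ge D_*$.

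**Theorem 3.1.** *Suppose $L=2$ or $n_S\le24n_T$. For every $D\ge0$, the classifier*
$$\hat y(x)=\arg\max_y\Big[(1-\alpha(\rho_x))\hat P^{(T)}(x,y)+\alpha(\rho_x)\hat P^{(S)}(x,y)\Big]\tag{4}$$
*is minimax for (2), and is the only minimax rule up to null sets. Moreover,*
$$\mathcal R(D)=\sum_xa_x\,\Delta(\rho_x)\,Q(z(\rho_x)).\tag{5}$$

**Remark 3.2.** At input $x$, each target sample casts one vote and each source sample casts $\rho_x$ of a vote. Since $\Lambda$ is increasing, rarer inputs borrow more. For uniform $R_X$ the weights are equal, and (4) is ordinary weighted empirical risk minimization.

For $L\ge3$, the proof uses the sample ratio only through $\tau(\rho_x)\ge1/3$. This reads $3r\rho_x^2-r\rho_x+2\ge0$, and the discriminant is $r(r-24)$.

### 3.2 THE RANGE OF USEFUL SOURCES

The next two results hold for all $L$, $n_T$ and $n_S$. Put $\mathcal R_T=z_LQ(z_L)\sum_xa_x/\sqrt{n_T}$.

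**Theorem 3.3.** *The minimax risk without source data is $\mathcal R_T$. We have $\mathcal R(D)<\mathcal R_T$ if and only if $D<D_*$. For $D\ge D_*$, the only minimax rule, up to null sets, ignores the source. As $L\to\infty$, $D_*^2\sim 2m\log L/n_T$.*

For comparison, let $k=mL$, $\sigma^2=1/n_T+1/n_S$ and $D_1=\|U-V\|$. For $D^2\le k\sigma^2$, RTL's minimax estimator gives the source the coefficient
$$\alpha_1=\frac r{1+r}\Big(1-\frac D{D_1}\,\frac{I_{k/2}(DD_1/\sigma^2)}{I_{k/2-1}(DD_1/\sigma^2)}\Big),$$
where $I_\nu$ is the modified Bessel function.

**Proposition 3.4.** *At $D^2=k\sigma^2/2$, the MAP classifier built from RTL's estimator has worst-case risk at least*
$$\frac1{16}\sqrt{\frac{r}{1+r}\cdot\frac{L}{\log L}}\ \ \mathcal R_T .$$

### 3.3 MULTINOMIAL SAMPLING

Fix $R_X$, $D_0\ge0$, and $L,r$ with $L=2$ or $r\le24$. Let $C$ be the value of (5) at $n_T=1$, $n_S=r$, $D=D_0$.

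**Theorem 3.5.** *Draw i.i.d. samples of sizes $n_T=n\to\infty$ and $n_S\sim rn$. Let $\epsilon_n\to0$ and $n\epsilon_n\to\infty$. Over pairs of probability distributions with*
$$\chi^2_R(P^{(T)},R)\le\epsilon_n,\qquad \chi^2_R(P^{(T)},P^{(S)})\le D_0^2/n,$$
*the minimax excess error is $(C+o(1))/\sqrt n$, and (4) attains it. The same holds if the second constraint is replaced by $8H^2(P^{(T)},P^{(S)})\le D_0^2/n$.*

## 4 MANY-CLASS CASE AND A NONLINEAR RULE

We return to model (1), with $R_X$ uniform. Fix $m$, any $r>0$, and $\rho\in(0,1)$. Put
$$\omega=\sqrt{2\log L/n_T},\qquad \Delta_\infty=(1+r\rho^2)^{-1/2},\qquad d=(1-\rho)\Delta_\infty,\qquad D=\sqrt m\,d\,\omega .$$
Then $D/D_*\to d$, and $d$ covers $(0,1)$ as $\rho$ varies.

**Theorem 4.1.** *As $L\to\infty$, $\mathcal R(D)\sim\sqrt{m/L}\;\omega\Delta_\infty$. This risk is attained asymptotically by*
$$\hat y(x)=\arg\max_y\Big[U_{xy}-\frac{\alpha(\rho)\sqrt m}{2D}\,(U_{xy}-V_{xy})^2\Big].\tag{6}$$

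Rule (6) penalizes disagreement with the source in both directions, so a large source score cannot promote a wrong label. Linear rules lack this protection, and above the ratio 24 they pay for it.

**Theorem 4.2.** *Let $\mathcal R_{\rm lin}(D)$ be the minimax risk among rules $\arg\max_y[(1-w_x)U_{xy}+w_xV_{xy}]$ with deterministic real weights $w_x$. If $r>24$ and $\rho=1/6$, then for every sufficiently large $m$,*
$$\liminf_{L\to\infty}\ \mathcal R_{\rm lin}(D)/\mathcal R(D)>1 .$$

## 5 NUMERICAL EXAMPLE

Table 1 evaluates the formulas for two classes, uniform $R_X$ and $n_S=4n_T$. The last row comes from (15). When classification should already discard the source, estimation still gives it most of the weight.

Table 1: Minimax risks and source weights.

| $n_TD^2/m$ | 0 | 0.039 | 0.129 | 0.565 |
|---|---|---|---|---|
| Source vote $\rho$ | 1 | 1/2 | 1/4 | 0 |
| $\sqrt{n_T/m}\;\mathcal R(D)$ | 0.076 | 0.114 | 0.142 | 0.170 |
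| Classification weight $\alpha$ | 0.80 | 0.67 | 0.50 | 0 |
| Lower bound on RTL's $\alpha_1$ | 0.80 | 0.78 | 0.75 | 0.61 |

## 6 RELATED WORKS

### 6.1 MINIMAX REGRET WITH BIASED DATA

Yata (2021) solves a single binary decision in Gaussian models with convex centrosymmetric parameter sets, building on Donoho (1994) and Stoye (2012). See also Ishihara & Kitagawa (2021). Yata's theorem covers the case $m=1$, $L=2$ of our problem. He also observes that the linear minimax estimator and the minimax decision generally use different weights. Stoye (2009, 2012) showed that minimax regret rules can ignore data from other covariate groups. Theorem 3.3 gives an exact threshold of this kind for any number of actions.

### 6.2 SELECTION OF THE LARGEST NORMAL MEAN

Without a source, choosing the largest observation is classically minimax (Bahadur, 1950; Bahadur & Goodman, 1952). Its worst case, with one good mean and the rest equal, goes back to Somerville (1954). This is the case $\kappa=0$ of Lemma B.1, and we claim no novelty for the value $\mathcal R_T$. Joo (2025) treats unequal variances with unbiased data.

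### 6.3 WEIGHTED RISK MINIMIZATION

Ben-David et al. (2010) choose the source weight by minimizing an upper bound, and their weight also vanishes past a threshold. Cai & Wei (2021) and Chen & Feng (2026) establish minimax rates for weighted classifiers in other transfer models. Our optimality is exact and holds among all rules. The target-only constant $0.170$ in Table 1 agrees with Kontorovich & Pinelis (2019).

## 7 CONCLUSION

Linear combination is exactly minimax for classification when $n_S\le24n_T$, with weights quite different from those for estimation. The ratio 24 is the largest for which this holds over all alphabets. We have not found the exact rule in general for fixed $L\ge3$, $r>24$ and $0<D<D_*$. Multiclass references with unbalanced labels also remain open.

## A PROPERTIES OF THE SELECTION ERROR

Let $\phi,\Phi$ be the standard normal density and distribution function, and let $q=\phi/\Phi$. Since $1/q(u)=\int_0^\infty e^{uv-v^2/2}dv$, the function $q$ is strictly decreasing and strictly log-concave. From $q'=-q(u+q)$ we get $q(u)>-u$. We use three published facts.

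- The function $q$ is convex (Sampford, 1953).
- A density proportional to $e^{-\Psi}$ with $\Psi''\ge2$ has variance at most $1/2$ (Brascamp & Lieb, 1976).
- A log-concave density has a log-concave distribution function (Prékopa, 1973).

Define
$$K(z)=\frac{1/h(z)-z}{2B(z)}=\frac c2\Big(\frac1{f(z)}-\frac z{Q(z)}\Big).$$

**Lemma A.1.**

(a) *$f$ is log-concave, $f$ is nondecreasing on $(-\infty,0]$, and $h'>0$.*

(b) *$h\ge2(1-Q)/\sqrt\pi$. If $f'(z)\le0$, then $h(z)\ge1/\sqrt\pi$.*

(c) *$K$ is strictly decreasing on $[0,\infty)$, and $K(z)>K(0)$ for $z<0$.*

*Proof.* We have $f(z)=(L-1)\int\phi(u-z)\phi(u)\Phi(u)^{L-2}du$. Let $X$ have density proportional to the integrand. This is $\mathcal N(z/2,1/2)$ tilted by a nondecreasing log-concave function, so $\mathbb EX\ge z/2$ and $\operatorname{Var}X\le1/2$. Hence
$$\beta:=(\log f)'(z)=\mathbb EX-z\ge-z/2,\qquad(\log f)''(z)=\operatorname{Var}X-1\le-1/2 .$$
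Integrating $f(z+v)\le f(z)e^{\beta v-v^2/4}$ over each half-line gives
$$\frac fQ\ge\frac{q(\sqrt2\beta)}{\sqrt2},\qquad\frac f{1-Q}\ge\frac{q(-\sqrt2\beta)}{\sqrt2}.$$
The first inequality gives $h>-\beta$, so $h'=h(\beta+h)>0$. It also gives $h\ge q(0)/\sqrt2=1/\sqrt\pi$ when $\beta\le0$. Adding the two inequalities and using convexity of $q$ gives $h/(1-Q)\ge2/\sqrt\pi$.

Finally, $K'=-\frac c2[(\beta+h)/f+zf/Q^2]<0$ for $z\ge0$. For $z<0$, use $f(z)\le f(0)$. ∎

**Lemma A.2.** *On $(0,1)$, $\delta$ decreases strictly from $z_L/\sqrt{n_T}$ to $0$, and $\Lambda$ increases strictly from $0$ to $\infty$. Consequently (3) has a unique solution, and each $\rho_x$ is continuous in $D\ge0$.*

*Proof.* The limits follow from $z(0)=z(1)=z_L$. Since $h'>0$, the derivative $(\log z)'$ lies between $0$ and $(\log\tau)'$. Also,
$$\Big(\log\frac{B(z)}z\Big)'=-(1+\tau)(\log z)',\quad(\log\tau)'=\frac{2r\rho}{1+r\rho^2}-\frac r{1+r\rho},\quad\tau'=1-\frac{1+r}{(1+r\rho)^2}<1 .$$
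Where $\tau'\le0$, both monotonicity claims are immediate. Where $\tau'>0$,
$$(\log\delta)'\le-\frac1{1-\rho}+\Big(\frac{r\rho}{1+r\rho^2}-\frac r{1+r\rho}\Big)<0,$$
$$(\log\Lambda)'\ge\Big(\frac1\rho-\frac{r\rho}{1+r\rho^2}\Big)+\Big(\frac1{1-\rho}-\tau'\Big)>0 .$$
Thus $c\sum_x\delta(\Lambda^{-1}(\lambda/a_x))^2$ decreases continuously and strictly from $D_*^2$ to $0$ as $\lambda$ grows. ∎

## B THE WORST CASE FOR A WEIGHTED VOTE

For $\mu\in\mathbb R^L$, let $p_j(\mu)$ be the probability that $j$ maximizes $\mu_j+Z_j$. With $e_j$ the standard basis vectors, define
$$F_\kappa(\mu)=(e_1-p(\mu))\cdot\mu+\kappa\|e_1-p(\mu)\|^2 .$$
Adding a constant to all coordinates of $\mu$ does not change $F_\kappa$.

**Lemma B.1.** *Let $0<z\le z_L$ and $\kappa=K(z)\ge0$. If $L=2$ or $zh(z)\ge1/3$, then $F_\kappa(\mu)\le F_\kappa(ze_1)$ for all $\mu$.*

*Proof.* Along the line $ue_1$,
$$F_\kappa(ue_1)=uQ(u)+\kappa Q(u)B(u),\tag{7}$$
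with derivative $2f(u)B(u)(K(u)-\kappa)$. By Lemma A.1(c), the maximum on this line is at $u=z$. This settles $L=2$. For $L\ge3$, we show that a global maximizer exists and has $\mu_2=\dots=\mu_L$.

**Step 1: a maximizer exists.** Normalize $\max_j\mu_j=0$ and allow coordinates equal to $-\infty$. The vector $p$ extends continuously to this compact set. Since $p_j\le\Phi(\mu_j/\sqrt2)$, we have $\mu_jp_j\to0$ as $\mu_j\to-\infty$. Also $F_\kappa\to-\infty$ as $\mu_1\to-\infty$. So the maximum is attained, with $\mu_1$ finite.

Suppose $\mu_j=-\infty$ there, and replace this coordinate by $-M$. Some probability $\epsilon>0$ moves from the other labels to $j$. Then $F_\kappa$ increases by at least $\epsilon(M-M_0-4\kappa)$, where $M_0$ bounds the finite $|\mu_i|$. For large $M$ this is a contradiction, so all coordinates are finite.

**Step 2: first-order conditions.** At a maximizer, put
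$$\vartheta=\mu+2\kappa(e_1-p),\quad q_i(u)=q(u-\mu_i),\quad\Pi(u)=\prod_i\Phi(u-\mu_i),\quad\gamma_{ij}=\int q_iq_j\Pi .$$
Then $p_j=\int q_j\Pi$, and $\partial_jp_i=-\gamma_{ij}$ for $i\ne j$. Using $\sum_ip_i=1$, stationarity in $\mu_j$ reads
$$p_j=\sum_{i\ne j}\gamma_{ij}(\vartheta_i-\vartheta_j),\qquad j\ne1.\tag{8}$$
Since $p_j>0$, no $j\ne1$ maximizes $\vartheta$. Relabel so that $\vartheta_2=\min_{j\ne1}\vartheta_j$. Then $\psi=\sum_i(\vartheta_i-\vartheta_2)q_i$ is strictly decreasing.

Let $\mathbb E_j$ denote expectation under the density $q_j\Pi/p_j$. By (8), $\mathbb E_2\psi=1\le\mathbb E_j\psi$ for $j\ne1$. If $\mu_j>\mu_2$, then $q_j/q_2$ is strictly increasing, which would give $\mathbb E_j\psi<\mathbb E_2\psi$. Hence $\mu_j\le\mu_2$. Together with $\vartheta_j\ge\vartheta_2$, this gives
$$0\le\mu_2-\mu_j\le2\kappa(p_2-p_j),\qquad j\ne1.\tag{9}$$

Suppose, for a contradiction, that $\mu_2,\dots,\mu_L$ are not all equal. Let $\mu_L$ be the smallest, translate so that $\mu_L=0$, and put $g=\mu_2>0$.

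**Step 3: $p_2>1/2$.** Define
$$b(u)=\frac{\phi(u-g)}{\phi(u)}\Big(1-\frac{q(u)}{q(u-g)}\Big).$$
Both factors are positive and increasing. Since $b\phi\Phi=\phi(u-g)\Phi(u)-\phi(u)\Phi(u-g)$,
$$p_2-p_L=\int b(u)\phi(u)\Phi(u)\prod_{i\ne2,L}\Phi(u-\mu_i)\,du .\tag{10}$$
Dropping the product gives $p_2-p_L\le2\Phi(g/\sqrt2)-1<g/\sqrt\pi$. By (9), $\kappa>\sqrt\pi/2$.

Let $z_0$ solve $z_0h(z_0)=1/3$. Write $A=1-B$, and let $A_0,B_0,Q_0$ be the values at $z_0$. Put $\kappa_0=K(z_0)=z_0/B_0$. The hypothesis says $z\ge z_0$, so
$$\sqrt\pi/2<\kappa\le\kappa_0,\qquad A'(z_0)=h(z_0)B_0=\frac1{3\kappa_0}.\tag{11}$$

Note that $B_0=\exp(-\int_0^{z_0}h)\ge e^{-1/3}>2/3$. If $f'(z_0)\le0$, Lemma A.1(b) would give $z_0\le\sqrt\pi/3$, and hence $\kappa_0<\sqrt\pi/2$. So $f'(z_0)>0$, and $A'=f/c$ increases on $[0,z_0]$.

If $L=3$, then $A'(0)=3/(4\sqrt\pi)$, so $\kappa_0\le4\sqrt\pi/9$, contradicting (11). Hence $L\ge4$ and $c\ge3/4$.

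In (10), now drop the factor $i=1$ and bound the other factors by $\Phi(u)$. Under the density $(L-1)\phi\Phi^{L-2}$, the increasing functions $b$ and $\Phi$ are positively correlated, and $\Phi$ has mean $c$. Therefore
$$p_2-p_L\le\int b\phi\Phi^{L-2}\le\frac1c\int b\phi\Phi^{L-1}=\frac{A(g)}c\le\frac43A(g).\tag{12}$$
The equality is (10) evaluated at the vector $ge_2$.

We claim that
$$A(u)<\frac{3u}{8\kappa_0}\qquad\text{for }0<u\le\kappa_0.\tag{13}$$
On $(0,z_0]$ we have $A(u)\le u/(3\kappa_0)$, because $A(0)=0$ and $A'$ increases. In particular $A_0\le B_0/3$, so $B_0\ge3/4$.

Next, $A$ is the distribution function of $W$ given $W>0$, so it is log-concave. Thus
$$A(u)\le A_0\exp\frac{u-z_0}{3\kappa_0A_0}.$$
The right side is convex and satisfies the bound in (13) at $u=z_0$. Since $\kappa_0-z_0=\kappa_0A_0$, its value at $u=\kappa_0$ is $A_0e^{1/3}\le e^{1/3}/4<3/8$. This proves (13).

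By (9) and (12), $g\le\frac83\kappa_0A(g)$. So (13) forces $g>\kappa_0\ge\kappa$, and (9) then gives $p_2>1/2$.

**Step 4: such a point cannot be a maximizer.** Put $v=1-p_1$, so that $1/2<p_2\le v<1$. By (9),
$$\begin{aligned}F_\kappa(\mu)&=\sum_{j\ne1}(\mu_1-\mu_j)p_j+\kappa\Big(v^2+\sum_{j\ne1}p_j^2\Big)\\&\le(\mu_1-\mu_2)v+\kappa\Big(v^2+2p_2v-\sum_{j\ne1}p_j^2\Big)\\&\le2\kappa v^2-\kappa(v-p_2)^2-(\mu_2-\mu_1)v .\end{aligned}$$

Let $G=\Phi^{-1}/\sqrt{2\pi}$. On $[1/2,1)$,
$$G(v)\ge v-\tfrac12,\qquad G(v)\ge2v-\tfrac43.\tag{14}$$
The first bound follows from $G'\ge1$. For the second, $G(v)-2v$ is smallest where $\Phi^{-1}(v)=\sqrt{2\log2}$, and its value there exceeds $0.46-2(0.89)>-4/3$.

By the Neyman–Pearson lemma, moving the mean of a standard Gaussian vector by a distance $\ell$ changes $\Phi^{-1}$ of any event's probability by at most $\ell$. Apply this to the event that label 1 wins, and to the swap of $\mu_1$ and $\mu_2$. Since $p_2>p_1$, we have $\mu_2>\mu_1$, and therefore
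$$\mu_2-\mu_1\ge\sqrt\pi\,\big(G(p_2)+G(v)\big).$$
Now use $\kappa>\sqrt\pi/2$ and $G(p_2)\ge p_2-\frac12$. The expression $\frac12(v-p_2)^2+v(p_2-\frac12)$ increases in $p_2$, so
$$F_\kappa(\mu)\le2\kappa v^2-\sqrt\pi N(v),\qquad N(v):=\tfrac12\big(v-\tfrac12\big)^2+vG(v)>0 .$$

On the other hand, maximality and (7) give
$$F_\kappa(\mu)\ge F_\kappa(z_0e_1)=(\kappa_0+\kappa)Q_0B_0\ge2\kappa Q_0B_0 .$$
Hence $0<\sqrt\pi N(v)\le2\kappa(v^2-Q_0B_0)$. By (11) and Lemma A.1(b), $\kappa\le\sqrt\pi/(6(1-Q_0)B_0)$. Thus
$$3N(v)\le\frac{v^2/B_0-Q_0}{1-Q_0}\le\max\Big\{\frac83v^2-1,\ \frac{16}3v^2-3\Big\}.$$
To check the last inequality, note that $Q_0=cB_0>1/2$ and $B_0\ge\max\{3/4,Q_0\}$.

- If $Q_0\le3/4$, replace $B_0$ by $3/4$. The resulting expression is monotone in $Q_0$. Its values at $1/2$ and $3/4$ are the two displayed terms.
- If $Q_0\ge3/4$, replace $B_0$ by $Q_0$. This gives $1+\frac1{Q_0}-\frac{1-v^2}{Q_0(1-Q_0)}$, which decreases in $Q_0$ and equals the second term at $3/4$.

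However, the two bounds in (14) give, respectively,
$$3N(v)-\Big(\frac83v^2-1\Big)\ge\frac{11}6v^2-3v+\frac{11}8>0,$$
$$3N(v)-\Big(\frac{16}3v^2-3\Big)\ge\frac{13}6v^2-\frac{11}2v+\frac{27}8\ge\frac1{24}.$$
The first quadratic has negative discriminant, and the second decreases on $v\le1$. This contradiction proves the lemma. ∎

## C PROOF OF THEOREM 3.1, THEOREM 3.3 AND PROPOSITION 3.4

### C.1 THEOREM 3.1

Fix $x$ and evaluate $\alpha,\tau,z,\Delta,\delta,\Lambda$ at $\rho=\rho_x$. Put $t=\theta_x-\eta_x$. The score $(1-\alpha)U_x+\alpha V_x$ has mean $\theta_x-\alpha t$ and covariance $s^2I_L$, where $s^2=(1-\alpha)^2/n_T+\alpha^2/n_S$. Substitution gives
$$\Delta-\alpha\delta=\tau\Delta=sz,\qquad\kappa:=K(z)=\frac{\alpha\delta}{2sB(z)} .$$
We have $\tau\le1$, and Remark 3.2 gives $\tau\ge1/3$ when $r\le24$. So Lemma B.1 applies.

**Upper bound.** Relabel so that label 1 is best at $x$, and set $\mu=(\theta_x-\alpha t)/s$. If $0<D<D_*$, then $\Lambda=\alpha^2/(2s\kappa)$. The AM–GM inequality, Lemma B.1 and (7) give
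$$\begin{aligned}\mathbb E[\theta_{x1}-\theta_{x\hat y(x)}]&=(e_1-p(\mu))\cdot(s\mu+\alpha t)\\&\le sF_\kappa(\mu)+\tfrac\Lambda2\|t\|^2\\&\le\Delta Q(z)+\tfrac\Lambda2\big(\|t\|^2-c\delta^2\big).\end{aligned}$$
Multiply by $a_x$ and sum. By (3), the last terms total $\frac\lambda2(\|\theta-\eta\|^2-D^2)\le0$.

If $D=0$ or $D\ge D_*$, then $\alpha t=0$ and $\kappa=0$, and Lemma B.1 gives the bound $\Delta Q(z)$ directly.

**Lower bound.** Draw independent uniform labels $J_x$, and set
$$\theta_x=a_x\mathbf 1+\Delta(\rho_x)\big(e_{J_x}-\mathbf 1/L\big),\qquad\eta_x=a_x\mathbf 1+\rho_x\Delta(\rho_x)\big(e_{J_x}-\mathbf 1/L\big).$$
Then $\|\theta-\eta\|^2=c\sum_x\delta(\rho_x)^2\le D^2$. The loss at $x$ is $a_x\Delta(\rho_x)$ if $\hat y(x)\ne J_x$, and zero otherwise. The posterior probability of $J_x=y$ is proportional to
$$\exp\{\Delta(\rho_x)(n_TU_{xy}+\rho_xn_SV_{xy})\}.$$
So (4) is the almost everywhere unique Bayes rule. It errs at $x$ with probability $Q((\Delta-\alpha\delta)/s)=Q(z)$, so the Bayes risk is (5).

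The bounds match. Every minimax rule is therefore Bayes for this prior, which gives uniqueness. ∎

### C.2 THEOREM 3.3

When $\rho=0$ we have $\tau=1$, so the proof above applies for every $r$. The rule does not use the source, and under the prior the source carries no information. This proves the claims about $\mathcal R_T$ and $D\ge D_*$.

Let $D<D_*$. By adding noise to $V$, we may assume $r\le24$. Every $\rho_x$ is positive, so
$$\Delta(\rho_x)Q(z(\rho_x))\le\frac{z_LQ(z_L)}{\sqrt{n_T(1+r\rho_x^2)}}<\frac{z_LQ(z_L)}{\sqrt{n_T}} .$$

Finally, $W/\sqrt{2\log L}\to1$ in mean. Hence $\max_zzQ(z)\ge(1-o(1))\sqrt{2\log L}$, while $zQ(z)=o(\sqrt{\log L})$ uniformly over $z\ge(1+\epsilon)\sqrt{2\log L}$. It follows that $z_L\sim\sqrt{2\log L}$. ∎

### C.3 PROPOSITION 3.4

The recurrence $I_{\nu-1}(u)-I_{\nu+1}(u)=2\nu I_\nu(u)/u$ gives $I_{k/2}(u)/I_{k/2-1}(u)\le u/k$. Hence
$$\frac r{1+r}\Big(1-\frac{D^2}{k\sigma^2}\Big)\le\alpha_1\le1 .\tag{15}$$
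At the stated radius, the lower bound is $\alpha_0=r/(2+2r)$.

Put $\ell=D/\sqrt m=\sigma\sqrt{L/2}$, and take $\theta_x=\alpha_0\ell e_1$ and $\eta_x=\theta_x-\ell e_1$. With probability $1/4$, both noise vectors at $x$ favor label 2 over label 1. Label 1 then loses for every value of $\alpha_1$ in (15). So the risk is at least $\frac14\alpha_0\ell\sum_xa_x$.

The target-only rule has regret at most $\mathbb E\max_jZ_j/\sqrt{n_T}$ at each input, so $\mathcal R_T\le\sqrt{2\log L/n_T}\sum_xa_x$. Dividing gives the claim. ∎

## D PROOF OF THEOREM 3.5

**Upper bound.** Take any admissible sequence of pairs. Both distributions tend to $R$. Pass to a subsequence on which the best label $y^*_x$ is fixed for each $x$, the vector $\sqrt n(\theta-\eta)$ converges, and the gaps $g_{xy}=\sqrt n(\theta_{xy_x^*}-\theta_{xy})$ converge in $[0,\infty]$.

The scaled noise has bounded variance. By Chebyshev's inequality, (4) selects a label with $g_{xy}\to\infty$ with probability $O(g_{xy}^{-2})$. Such labels contribute nothing to the limiting scaled risk, under either multinomial sampling or (1).

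By the central limit theorem, each standardized multinomial noise vector has a Gaussian limit with covariance $I-\sqrt R\sqrt R^{\top}$. Since $\sqrt{R(x,y)}$ does not depend on $y$, differences between labels at the same input have the same limiting law as in (1). Thus $\sqrt n$ times the risk has the same limit in both models. By Theorem 3.1, this limit is at most $C$.

**Lower bound.** For large $n$, the finite prior of Appendix C.1 is supported on admissible probability distributions. The multinomial log-posterior of $J_x=y$ is, up to a constant,
$$\ell_x(1)\,n_T\hat P^{(T)}(x,y)+\ell_x(\rho_x)\,n_S\hat P^{(S)}(x,y),\qquad\ell_x(u)=\log\frac{a_x+uc\Delta(\rho_x)}{a_x-u\Delta(\rho_x)/L}.$$
Here $\ell_x(\rho_x)/\ell_x(1)\to\rho_x$. By the same central limit theorem, the Bayes rule errs at $x$ with probability tending to $Q(z(\rho_x))$. So the scaled Bayes risk tends to $C$.

The Hellinger statement follows because $8H^2/\chi_R^2\to1$ uniformly as both distributions approach $R$, and $C$ and the weights are continuous in $D_0$. ∎

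## E PROOF OF THEOREM 4.1 AND THEOREM 4.2

Measure all vectors in units of $\omega$, and divide the risk by $\sqrt{m/L}\,\omega$. The risk becomes the average over $x$ of the regret $\mathbb E[\max_y\theta_{xy}-\theta_{x\hat y(x)}]$. The constraint becomes $\sum_x\|t_x\|^2\le md^2$, where $t_x=\theta_x-\eta_x$. The target and source noises $\xi,\xi'$ have coordinate variances $1/(2\log L)$ and $1/(2r\log L)$.

Write $\alpha=\alpha(\rho)$, $\tau=\tau(\rho)$ and $s(w)=\sqrt{(1-w)^2+w^2/r}$. Then
$$s(\alpha)=\tau\Delta_\infty,\qquad\alpha d=(1-\tau)\Delta_\infty.\tag{16}$$

### E.1 THEOREM 4.1

For the lower bound, use the prior of Appendix C.1 with target margin $(1-\epsilon)\Delta_\infty$ and $\rho_x=\rho$. It satisfies the constraint. Its Bayes risk is
$$(1-\epsilon)\Delta_\infty\,Q\big((1-\epsilon)\sqrt{2\log L}\big)\to(1-\epsilon)\Delta_\infty .$$

For the upper bound, fix $x$ and omit it. Put $\beta=\alpha/(2d)$ and $\zeta=\xi-\xi'$. If $y^*$ is the best label and (6) selects $j$, then
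$$\theta_{y^*}-\theta_j\le\big[\xi_j-\beta(t_j+\zeta_j)^2\big]-\xi_{y^*}+\beta(t_{y^*}+\zeta_{y^*})^2 .$$
When $|t_j|\le\epsilon$, use $\beta u^2\ge\alpha u-\alpha d/2$ in the bracket. Otherwise drop the square. In both cases the bracket is at most
$$\frac{\alpha d}2+\epsilon+\max_i\big((1-\alpha)\xi_i+\alpha\xi_i'\big)_++\sum_{i:|t_i|>\epsilon}|\xi_i| .$$
The maximum has expectation at most $s(\alpha)+o(1)$. The sum has at most $md^2/\epsilon^2$ terms, so its expectation is $o(1)$.

Uniformly in the parameters, the regret at $x$ is therefore at most $s(\alpha)+\alpha d/2+\beta\|t_x\|^2+\epsilon+o(1)$. Averaging over $x$ and using (16) gives $\Delta_\infty+\epsilon+o(1)$. ∎

### E.2 THEOREM 4.2

Suppose that, along a subsequence, some weights $w_x$ have worst-case risk at most $\Delta_\infty+o(1)$. Choose $\epsilon_L\to0$ so slowly that $Q((1-\epsilon_L)\sqrt{2\log L})\to1$. For $\ell\ge0$, the configuration
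$$\theta_x=\big((1-\epsilon_L)s(w_x)+|w_x|\ell\big)e_1,\qquad t_x=\operatorname{sign}(w_x)\,\ell e_1\tag{17}$$
has regret at least $(1-o(1))(s(w_x)+|w_x|\ell)$ at $x$.

By Cauchy–Schwarz, for every $w$,
$$\Delta_\infty=(1-w+w\rho)\Delta_\infty+wd\le s(w)+|w|d .$$
The right side is strictly convex and coercive in $w$, and equality holds at $w=\alpha$. Using (17) with $\ell=d$ at every input therefore forces $w_x\to\alpha$ for all $x$.

Now promote a wrong label at one input, by taking
$$\theta_x=2(1-\epsilon)\alpha d\,e_1,\qquad t_x=d(e_1-e_2).$$
Label 2 beats label 1 with probability tending to one, so the regret there tends to $2(1-\epsilon)\alpha d$. At the other inputs, use (17) with $\ell=d\sqrt{(m-2)/(m-1)}$. The total budget is $md^2$.

Let $L\to\infty$ and then $\epsilon\to0$. The summed regret exceeds $m\Delta_\infty$ by at least
$$\alpha d\Big(\sqrt{(m-1)(m-2)}-m+2\Big)-s(\alpha).$$
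By (16), this tends to $(1-3\tau)\Delta_\infty/2$ as $m\to\infty$. At $\rho=1/6$ we have $\tau=(36+r)/(36+6r)$, which is below $1/3$ exactly when $r>24$. For large $m$ this contradicts the assumed risk bound, and Theorem 4.1 completes the proof. ∎
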